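# A note on subpopulations of Gibbs-type priors and the Poisson-Gamma class

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Poisson-Gamma (PG) class consists of the mixtures of normalized generalized Gamma priors with a common index $\alpha\in(0,1)$. It is used in species sampling because its posterior distributions are easy to simulate. We ask whether it is also singled out by a property of the population, and we answer by studying subpopulations that retain each species independently with probability $p$. For every Gibbs-type prior of index $\alpha$, the subpopulation is within total variation distance $1-(1-p)^{(2-\alpha)/(1-\alpha)}$ of an explicit PG prior. This bound concerns the entire random probability measure, so it does not depend on any sample size. Up to universal constants, the worst-case distance from the PG class is $p\min\{(1-\alpha)^{-1},\log(\mathrm e/p)\}$. We also show that a species sampling prior with infinitely many species is determined by the law of its subpopulation, for any one given $p$, and is of Gibbs type whenever that law is. Hence a Gibbs-type prior of index $\alpha$ is PG if and only if it can describe an arbitrarily small fraction of the species of a larger population. The two parameter Poisson-Dirichlet prior has this property for $\theta\ge0$, whereas for $-\alpha<\theta<0$ it is not a proper subpopulation of any population.

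**MSC 2010 subject classifications:** Primary 62F15, 60G57; secondary 60G09, 60E07.

**Keywords and phrases:** Bayesian nonparametric inference, finite de Finetti theorem, Gibbs-type priors, Poisson-Gamma class, species sampling, stable bridge, thinning.

## 1. Introduction

A survey of species rarely covers all the species there are. An ecologist counts one taxonomic group, a linguist studies the words of one class, and a sequencing pipeline may keep only the strings whose hash value falls in a given range. In each case the population under study is part of a larger one, and the part is selected by species rather than by individuals. It is then natural to ask which priors are compatible with the existence of the larger population.

We represent a population by $\tilde Q=\sum_{i\ge1}q_i\delta_{X_i^*}$. Throughout, the $q_i$ are infinitely many strictly positive random weights that sum to one, and the labels $X_i^*$ are independent draws from a nonatomic law $\nu$, independent of the weights. We call the law $\Pi$ of the ranked weights a species sampling prior. Given a sample $\mathbf X_n$ from $\tilde Q$, species variety is measured by quantities such as the number $K_{n,m}$ of new species among $m$ further observations. Their posterior distributions are explicit under the Gibbs-type priors of Gnedin and Pitman [6], as shown by Lijoi et al. [12], but they are hard to evaluate for large $m$. Favaro and James [5] obtained a scale mixture representation of the large $m$ limit for the Poisson-Gamma (PG) class of James [7]. This class contains the normalized generalized Gamma (GG) prior and, by Proposition 21 of Pitman and Yor [16], the two parameter Poisson-Dirichlet (PD) prior with $\theta\ge0$.

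In [5] the restriction to the PG class is made for tractability. In this paper we show that it is also a modelling assumption with a simple meaning. Fix a set $A$ of labels with $\nu(A)=p$, and let $R_p\Pi$ be the law of the ranked weights of $\tilde Q(\cdot\,|\,A)$. Equivalently, each species is retained independently with probability $p$ and the retained weights are renormalized. We call $\Pi$ a *$p$-parent* of $R_p\Pi$. Among Gibbs-type priors of index $\alpha\in(0,1)$, the PG priors turn out to be exactly those with a $p$-parent for every $p$. Our main result is a finite form of this statement. It bounds the total variation distance between the PG class and the subpopulations of all Gibbs-type priors of index $\alpha$, and it identifies the order of the worst case jointly in $p$ and $\alpha$.

Several earlier results are close to ours. Lijoi et al. [13] and Cerquetti [3] characterized the normalized GG prior as the Gibbs-type prior of positive index that is a normalized completely random measure. The operator $R_p$ was studied by Starr et al. [17], who were concerned with its fixed points. For point processes, Mecke [14] proved that having a parent for every $p$ characterizes Cox processes, Kallenberg [9] proved the associated limit theorem, and Yannaros [19] studied parents of renewal processes. If the parents are *assumed* to be of Gibbs type, the qualitative part of our characterization is in substance a case of the description of space-time harmonic functions of Lévy processes by Küchler and Lauritzen [11]. We make no such assumption.

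The model for our finite form is the theorem of Diaconis and Freedman [4]. It approximates the first $k$ of $n$ independent variables, given their sum, by an exponential tilt, with an asymptotic error of order $k/n$. It requires standardized fourth moments that are bounded over the exponential family, and this fails for tilted stable laws. Results for heavy tails, such as those of Armendáriz and Loulakis [1] and Berger et al. [2], are asymptotic and concern large values of the sum. Our bound is non-asymptotic and uniform in the value of the sum. It also shows that the linear rate acquires a logarithmic factor when uniformity up to Zipf's exponent $\alpha=1$ is required.

Section 2 states the results. Section 3 describes their consequences for inference on species variety. All proofs are in the Appendix.

## 2. Subpopulations under Gibbs-type priors

Fix $\alpha\in(0,1)$. Let $\pi(n_1,\dots,n_k)$ be the probability that $\mathbf X_n$ induces a given partition with block sizes $n_1,\dots,n_k$. A prior is of Gibbs type with index $\alpha$ if

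$$
\pi(n_1,\dots,n_k)=V_{n,k}\prod_{i=1}^k(1-\alpha)_{n_i-1} \tag{1}
$$

for some array $V_{n,k}$. Let $(\tau_s)_{s\ge0}$ be the stable subordinator with $\mathbb E[\mathrm e^{-\lambda\tau_s}]=\mathrm e^{-s\lambda^\alpha}$. Write $f_s$ for the density of $\tau_s$, and $f=f_1$. For a law $\gamma$ on $(0,\infty)$, draw $T\sim\gamma$, run the bridge of $\tau$ from $0$ to $T$ over $[0,1]$, and let $\Pi_\gamma$ be the law of its ranked jumps divided by $T$.

By Theorem 12 of [6], the priors satisfying (1) are exactly the $\Pi_\gamma$; our standing assumption excludes the two trivial partitions. The $\alpha$-diversity $S=T^{-\alpha}$ is almost surely a function of the weights [15]. Hence

$$
\|\Pi_\gamma-\Pi_{\gamma'}\|=\|\gamma-\gamma'\|, \tag{2}
$$

where $\|P-P'\|=\sup_B|P(B)-P'(B)|$.

When $\gamma(\mathrm dt)=h(t)f(t)\,\mathrm dt$, we call $h$ the parameter of the prior. The prior $\mathrm{PG}(\alpha,F)$ has parameter

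$$
h(t)=\int_{[0,\infty)}\mathrm e^{\zeta-\zeta^{1/\alpha}t}\,F(\mathrm d\zeta), \tag{3}
$$

where $F$ is a probability measure, possibly with an atom at zero. A degenerate $F$ gives the normalized GG prior. The $\mathrm{PD}(\alpha,\theta)$ prior has $h(t)\propto t^{-\theta}$, for $\theta>-\alpha$.

Set $\phi(t)=tf(t)$. Lemma 1 below shows that $\phi$ has a unique maximizer, which we denote by $t_\alpha$. Define

$$
\lambda(t)=\max\left\{0,\frac{\phi'(t)}{\phi(t)}\right\},\qquad
\Delta_\alpha(p)=\sup_\gamma\,\inf_F\,\|R_p\Pi_\gamma-\mathrm{PG}(\alpha,F)\|.
$$

**Theorem 1.** *Let $\alpha,p\in(0,1)$.*

*(i) Let $\gamma$ be any law on $(0,\infty)$, and let $F$ be the law of $p\,\lambda(T)^\alpha$ for $T\sim\gamma$. Then*

$$
\|R_p\Pi_\gamma-\mathrm{PG}(\alpha,F)\|\le 1-(1-p)^{\frac{2-\alpha}{1-\alpha}}. \tag{4}
$$

*If $\gamma$ is concentrated on $(0,t_\alpha]$, the right-hand side can be replaced by $p$.*

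*(ii) One has $\Delta_\alpha(p)\ge p$. Moreover, there are constants $0<c<C<\infty$, depending on neither $\alpha$ nor $p$, such that*

$$
c\,p\min\left\{\frac1{1-\alpha},\log\frac{\mathrm e}{p}\right\}\le\Delta_\alpha(p)\le C\,p\min\left\{\frac1{1-\alpha},\log\frac{\mathrm e}{p}\right\}. \tag{5}
$$

*The upper bound holds with the $F$ of part (i). The lower bounds already hold over priors with bounded parameter $h$.*

No smoothness or moment condition is placed on $\gamma$, which may be a point mass. We do not determine the best constants in (5). The tilt $\lambda(t)$ is not the one that matches the mean, as in [4]. It is chosen so that $t$ is the mode of the size-biased tilted law, and for $t\le t_\alpha$ this reduces the comparison to a pointwise inequality between densities.

The proof also gives a statement about independent positive $\alpha$-stable variables. Given any value of the sum of $n$ of them, the first $k<n$ are within distance $1-(1-k/n)^{(2-\alpha)/(1-\alpha)}$ of $k$ independent variables with a common, exponentially tilted, stable law.

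We now pass from subpopulations to parents. Call a prior *maximal* if it has no $p$-parent for any $p<1$. Parents range over all species sampling priors.

**Theorem 2.** *Let $\alpha\in(0,1)$.*

*(i) For every $p\in(0,1]$, the map $R_p$ is injective on species sampling priors. Moreover, $R_p\Pi$ is of Gibbs type with index $\alpha$ if and only if $\Pi$ is.*

*(ii) A Gibbs-type prior of index $\alpha$ belongs to the PG class if and only if it has a $p$-parent for arbitrarily small $p$. The $p$-parent of $\mathrm{PG}(\alpha,F)$ is the PG prior whose mixing law is that of $\zeta/p$, for $\zeta\sim F$.*

*(iii) Every Gibbs-type prior of index $\alpha$ outside the PG class equals $R_p\Pi^*$ for exactly one pair $(p,\Pi^*)$ with $p\in(0,1]$ and $\Pi^*$ maximal.*

It was noted in [7] that the PD prior with negative $\theta$ is not in the PG class. The next result shows that it lies at the opposite extreme.

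**Corollary 1.** *Let $\alpha\in(0,1)$. If $\theta\ge0$, then $\mathrm{PD}(\alpha,\theta)$ has a $p$-parent for every $p$. If $-\alpha<\theta<0$, then it is maximal. More generally, every Gibbs-type prior of index $\alpha$ whose parameter satisfies $h(0+)=0$ is maximal.*

## 3. Illustration

Suppose that the whole population has a Gibbs-type prior of index $\alpha$, and that we sample from the species with labels in $A$. Let $P$ be the law of the infinite sequence of observations. Let $P'$ be its law under the PG prior of Theorem 1, with the same label distribution $\nu(\cdot\,|\,A)$. Compare both with the law that draws $\mathbf X_n$ from $P$ and then continues according to $P'$. The triangle inequality gives, for every $n$,

$$
\mathbb E_P\big\|P(\cdot\,|\,\mathbf X_n)-P'(\cdot\,|\,\mathbf X_n)\big\|\le 2\left(1-(1-p)^{\frac{2-\alpha}{1-\alpha}}\right). \tag{6}
$$

This controls the joint posterior law of all the $K_{n,m}$, all the frequency counts and their limits as $m\to\infty$. Thus the representation in [5] applies to a small subpopulation of any such prior, with an average error that does not grow with $n$ or $m$.

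For $p=0.01$, the bound (4) is below $0.025$, $0.035$ and $0.105$ at the values $\alpha=0.3$, $0.6$ and $0.9$ used in the simulations of [5]. It is below $0.027$ at the value $\alpha=0.393$ fitted there to the prosody data. For $\alpha=1/2$ everything is elementary: $t_\alpha=1/2$, the law $F$ is that of $p\sqrt{(1-2T)_+}/(2T)$, and the bound is $1-(1-p)^3$.

There is also a statement that holds for every observed sample. If $\mathbf X_n$ is drawn from the whole population, then the renormalized unseen species form, a posteriori, a Gibbs-type population of the same index; see James [8]. Theorem 1 therefore applies to the unseen species with labels in $A$, whatever the data are.

Finally, Theorem 2 gives a meaning to the mixing variable $\zeta$. Suppose that $\zeta>0$, and let $\tilde\tau$ be an independent subordinator with Laplace exponent $(1+w)^\alpha-1$. The normalized jumps of $\tilde\tau$ on $[0,\zeta]$ have law $\mathrm{PG}(\alpha,F)$ [7], and those on $[0,\zeta/p]$ form the $p$-parent. The $\alpha$-diversity of the parent is $S_p=(\zeta/p)\,\tilde\tau_{\zeta/p}^{-\alpha}$. By the law of large numbers,

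$$
p^{1-\alpha}S_p\to\alpha^{-\alpha}\zeta^{1-\alpha}\qquad\text{almost surely as }p\to0.
$$

So $\zeta$ measures the diversity of the surrounding population.

Under the normalized GG prior this limit is a known constant. Under the PD prior with $\theta>0$, the law $F$ is Gamma with shape $\theta/\alpha$. Bayes' rule applied to (3) then shows that, given *all* the weights of the subpopulation, $\zeta^{1/\alpha}T$ is Gamma with shape $\theta$. In particular, for fixed $\theta$ the posterior of $\zeta$ does not degenerate as $n$ grows. The two priors gave nearly identical estimates of $K_{n,m}$ in [5], but they disagree about the surrounding population however large the sample is.

## Appendix

Write $\beta=1-\alpha$, $\varepsilon=\beta/\alpha$ and $\bar p=1-p$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Set $\phi_s(x)=xf_s(x)=\phi(s^{-1/\alpha}x)$, with value zero for $x\le0$.

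The jump times of a stable bridge are independent uniform variables, independent of the jump sizes. Retaining each species with probability $p$ therefore amounts to keeping the jumps in $[0,p]$. On that interval the bridge to $t$ has density $f_{\bar p}(t-\tau_p)/f(t)$ with respect to the unconditioned process, and this density depends only on $\tau_p$. By scaling, $R_p\Pi_\gamma$ is thus of Gibbs type, with parameter

$$
h_p(x)=\int\frac{f_{\bar p}(t-p^{1/\alpha}x)}{f(t)}\,\gamma(\mathrm dt). \tag{7}
$$

By (2), it suffices to compare laws of $\tau_p$. Under the bridge to $t$, and under the normalized GG prior with $\zeta=p\lambda^\alpha$, these laws have densities

$$
b_t(x)=\frac{f_p(x)f_{\bar p}(t-x)}{f(t)},\qquad f_p^\lambda(x)=\mathrm e^{p\lambda^\alpha-\lambda x}f_p(x),
$$

respectively. Since the increments of the bridge are exchangeable,

$$
\int\frac{t-x}{t}\,b_t(x)\,\mathrm dx=\frac{\mathbb E[\phi_{\bar p}(t-\tau_p)]}{\phi(t)}=\bar p. \tag{8}
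$$

We use Kanter's representation [10]. Let $x_*=\alpha\beta^\varepsilon$. Let $U$ be uniform on $(0,1)$, and let $\Xi$ be an independent Gumbel variable, with density $\psi(\xi)=\exp(-\xi-\mathrm e^{-\xi})$. Then

$$
\log(\tau_1/x_*)\overset{\mathrm d}{=}Y(U)+\varepsilon\Xi,\qquad
Y(u)=\frac1\alpha\log\frac{\sin^\alpha(\alpha\pi u)\sin^\beta(\beta\pi u)}{\alpha^\alpha\beta^\beta\sin(\pi u)}.
$$

Euler's product for the sine gives the standard expansion

$$
Y(u)=\sum_{j\ge1}d_ju^{2j},\qquad d_j=\frac{1-\alpha^{2j+1}-\beta^{2j+1}}{j\alpha}\sum_{i\ge1}i^{-2j}>0. \tag{9}
$$

So $Y$ is increasing and convex, and $Y(U)$ has a decreasing density $g$ on $(0,\infty)$. The density $\Phi(y)=\phi(x_*\mathrm e^y)$ of $\log(\tau_1/x_*)$ is

$$
\Phi(y)=\int_0^\infty g(w)\,\frac1\varepsilon\,\psi\!\left(\frac{y-w}{\varepsilon}\right)\mathrm dw. \tag{10}
$$

**Lemma 1.** *(i) $\Phi'\ge-\Phi/\varepsilon$ everywhere, and $\Phi'>0$ on $(-\infty,0]$.*

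*(ii) For every $\lambda\ge0$, the function $\mathrm e^{-\lambda x}\phi(x)$ is unimodal, with a unique maximizer $x_\lambda$. Every $t\in(0,t_\alpha]$ satisfies $t=x_{\lambda(t)}$.*

*(iii) The function $N(\lambda)=\max_x\mathrm e^{\lambda^\alpha-\lambda x}\phi(x)$ is nondecreasing on $[0,\infty)$.*

*Proof.* Part (i) follows from (10) and $\psi'(\xi)/\psi(\xi)=\mathrm e^{-\xi}-1$.

For $\lambda>0$, the probability density proportional to $\mathrm e^{-\lambda x}\phi(x)$ has Laplace transform $(1+w/\lambda)^{-\beta}\exp\{\lambda^\alpha-(\lambda+w)^\alpha\}$. Its Lévy density is $x^{-1}\mathrm e^{-\lambda x}(\beta+\alpha x^{-\alpha}/\Gamma(\beta))$, so it is self-decomposable. Self-decomposable laws are unimodal [18]. Unimodality for $\lambda=0$ follows by a pointwise limit. The function $\phi$ is real analytic and positive, and it tends to zero at $0$ and $\infty$. Hence the maximizer $x_\lambda$ is unique, and therefore continuous in $\lambda$.

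Put $z=\mathrm e^{-y/\varepsilon}$ and substitute $s=z(\mathrm e^{w/\varepsilon}-1)$ in (10). This gives

$$
\mathrm e^{z}\,\Phi(y)=\int_0^\infty\mathrm e^{-s}g\big(\varepsilon\log(1+s/z)\big)\,\mathrm ds.
$$

The right-hand side is nonincreasing in $y$, so $\Phi'/\Phi\le z/\varepsilon$. In the original variable this reads $\phi'(x)/\phi(x)\le(\alpha/x)^{1/\beta}$. Since $\phi'(x_\lambda)/\phi(x_\lambda)=\lambda$, we obtain

$$
x_\lambda\le\alpha\lambda^{-\beta}. \tag{11}
$$

Thus $x_\lambda\to0$ as $\lambda\to\infty$. By continuity, every $t\in(0,t_\alpha]$ is some $x_\lambda$, and then necessarily $\lambda=\lambda(t)$. This proves (ii).

Finally, $\log N(\lambda)-\lambda^\alpha$ is convex with derivative $-x_\lambda$ for $\lambda>0$, and $N$ is continuous at zero. Hence (11) gives (iii). $\square$

**Lemma 2.** *Let $\alpha\ge8/9$, so that $\varepsilon\le1/8$. Then:*

*(i) $-\Phi'(y)\le C(1+1/y)\Phi(y)$ for $y>0$;*

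*(ii) $\Phi(y)\ge c/\varepsilon$ for $-\varepsilon\le y\le0$;*

*(iii) $\mathbb P[\tau_1>x_*(1+s)]\ge\varepsilon/(8s^\alpha)$ for $s\ge\varepsilon$.*

*Proof.* Let $\kappa=1-\alpha^2$, which lies in $[\varepsilon,2\varepsilon]$. Define

$$
Y_0(u)=\sum_{j\ge1}\frac{1-\alpha^{2j}}{j}u^{2j}=\log\left(\alpha^2+\frac{\kappa}{1-u^2}\right).
$$

Since $1-\alpha^{2j}\le1-\alpha^{2j+1}-\beta^{2j+1}\le2(1-\alpha^{2j})$, comparing coefficients with (9) gives $Y_0/\alpha\le Y\le4Y_0$. The same inequalities hold for the first two derivatives. Direct differentiation yields

$$
Y_0'=\frac{2\kappa u}{(1-u^2)(1-\alpha^2u^2)}=\frac{2(1-\mathrm e^{-Y_0})}{u(1-u^2)},\qquad
\frac{Y_0''}{Y_0'}\le\frac1u+\frac{4u}{1-u^2}\le\frac4{u(1-u^2)}.
$$

Hence $Y_0''/(Y_0')^2\le2(1+1/Y_0)$. At $w=Y(u)$ we have $g(w)=1/Y'(u)$ and $-g'(w)/g(w)=Y''(u)/Y'(u)^2$. We also have $Y'(u)\le8\kappa(1-u^2)^{-2}$ and

$$
(1-u^2)^{-1}=1+(\mathrm e^{Y_0(u)}-1)/\kappa\le\mathrm e^w(1+w/\varepsilon).
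$$

Therefore

$$
-\frac{g'(w)}{g(w)}\le8+\frac{32}{w},\qquad g(w)\ge\frac{\mathrm e^{-2w}}{16\,\varepsilon\,(1+w/\varepsilon)^2}. \tag{12}
$$

(i) For $y\le2\varepsilon$ the claim follows from Lemma 1(i). Fix $y>2\varepsilon$ and write $g=g_1+g_2$, where $g_2(w)=g(\max\{w,y/2\})$ for $w>0$. Let $\Phi=\Phi_1+\Phi_2$ be the corresponding decomposition of (10).

Set $\omega=8+64/y$. By (12), the function $\mathrm e^{\omega w}g_2(w)$, extended by zero for $w\le0$, is nondecreasing on $\mathbb R$. Convolution preserves this property, so $-\Phi_2'(y)\le\omega\Phi(y)$.

The function $g_1$ is nonnegative, is supported in $(0,y/2]$, and has integral at most one. Since $\psi(\xi)\le\mathrm e^{-\xi}$,

$$
-\Phi_1'(y)\le\Phi_1(y)/\varepsilon\le\varepsilon^{-2}\mathrm e^{-y/(2\varepsilon)}.
$$

Moreover, $\Phi(y)\ge g(y)\,\mathbb P[0\le\Xi<2]\ge g(y)/2$. With $s=y/\varepsilon$, the second bound in (12) gives

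$$
-\frac{\Phi_1'(y)}{\Phi(y)}\le\frac{32\,s(1+s)^2\mathrm e^{-s/4}}{y}\le\frac Cy.
$$

(ii) For $u\le1/2$ we have $Y(u)\le4\kappa u^2/(1-u^2)\le3\varepsilon$. Hence $\Phi(y)\ge(2\varepsilon)^{-1}\min_{[-4,0]}\psi$ for $-\varepsilon\le y\le0$.

(iii) We use $Y\ge Y_0/\alpha$, $\mathbb P[\Xi>0]\ge1/2$ and $(1+s)^\alpha\le1+s^\alpha$. They give

$$
\mathbb P[\tau_1>x_*(1+s)]\ge\frac12\,\mathbb P\left[1-U^2<\frac{\kappa}{s^\alpha+\kappa}\right]\ge\frac{\kappa}{4(s^\alpha+\kappa)}.
$$

The last expression is at least $\varepsilon/(8s^\alpha)$, because $\kappa\ge\varepsilon$ and $s^\alpha\ge\varepsilon$. $\square$

**Proof of Theorem 1.** By convexity of total variation, for the upper bounds it suffices to bound from below, uniformly in $t$, the overlap

$$
O(t)=\int\min\{b_t(x),f_p^{\lambda(t)}(x)\}\,\mathrm dx=1-\|b_t-f_p^{\lambda(t)}\|.
$$

*Step 1: the case $t\le t_\alpha$.* Let $\lambda=\lambda(t)$. By Lemma 1(ii) and (iii), for $0<x<t$,

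$$
\frac{t-x}{t}\,b_t(x)=f_p^\lambda(x)\,\frac{\mathrm e^{\bar p\lambda^\alpha-\lambda(t-x)}\phi_{\bar p}(t-x)}{\mathrm e^{\lambda^\alpha-\lambda t}\phi(t)}\le f_p^\lambda(x)\,\frac{N(\bar p^{1/\alpha}\lambda)}{N(\lambda)}\le f_p^\lambda(x).
$$

The left-hand side is also at most $b_t(x)$, and by (8) it integrates to $\bar p$. Hence $O(t)\ge\bar p$.

*Step 2: the case $t>t_\alpha$.* Here $\lambda(t)=0$. Take any $x_0\in[0,t)$ and put $t_0=\max\{t,\bar p^{-1/\alpha}(t-x_0)\}$. For $x_0\le x<t_\alpha$, the point $\bar p^{-1/\alpha}(t-x)$ lies between $\bar p^{-1/\alpha}(t_\alpha-x)$ and $t_0$. By unimodality,

$$
\phi_{\bar p}(t-x)\ge\min\{\phi_{\bar p}(t_\alpha-x),\phi(t_0)\}\ge\frac{\phi_{\bar p}(t_\alpha-x)\,\phi(t_0)}{\phi(t_\alpha)}.
$$

It follows that

$$
\frac{b_t(x)}{f_p(x)}\ge\frac{\phi_{\bar p}(t-x)}{\phi(t)}\ge\frac{\phi_{\bar p}(t_\alpha-x)}{\phi(t_\alpha)}\cdot\frac{\phi(t_0)}{\phi(t)}.
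$$

Both factors on the right are at most one. Integrate against $f_p$ over $x\ge x_0$, and apply (8) at $t_\alpha$, to obtain

$$
O(t)\ge\big(\bar p-\mathbb P[\tau_p<x_0]\big)\,\frac{\phi(t_0)}{\phi(t)}. \tag{13}
$$

For $x_0=0$, Lemma 1(i) gives $\phi(t_0)/\phi(t)\ge(t_0/t)^{-1/\varepsilon}=\bar p^{1/\beta}$. Hence $O(t)\ge\bar p^{1+1/\beta}$. Together with Step 1, this proves part (i). In particular, the distance is at most $2p/\beta$.

*Step 3: the logarithmic upper bound.* If $\alpha<8/9$ or $p>1/2$, the upper bound in (5) follows from (4). So assume $\alpha\ge8/9$ and $p\le1/2$, and put $\ell=\log(1/p)$. By Step 1 we need only consider $t>t_\alpha$. Write $t=x_*\mathrm e^y$, where $y>0$ by Lemma 1(i).

Choose $x_0=x_*p^{1/\alpha}\ell^{-\varepsilon}$. Then

$$
\mathbb P[\tau_p<x_0]\le\mathbb P[\Xi<-\log\ell]=p.
$$

Also $x_0/t=p\,\mathrm e^{-\eta}$, where $\eta=y+\varepsilon(\ell+\log\ell)$ lies in $(0,y+2\varepsilon\ell]$. Since $1/\alpha=1+\varepsilon$,

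$$
\log\frac{t_0}{t}=\varepsilon\log\frac1{\bar p}+\log\left(1+\frac{p(1-\mathrm e^{-\eta})}{\bar p}\right)\le2p\big(\varepsilon+2\varepsilon\ell+\min\{1,y\}\big).
$$

By Lemmas 1(i) and 2(i), $-\Phi'/\Phi\le\min\{1/\varepsilon,\,C(1+1/y)\}$ on $[y,\infty)$. Multiplying the two bounds gives $\log(\phi(t)/\phi(t_0))\le4p\ell+Cp$. Now (13) yields $1-O(t)\le4p\ell+Cp$. Together with the bound $2p/\beta$, this proves the upper bound in (5).

*Step 4: the bound $\Delta_\alpha(p)\ge p$.* Let $\gamma$ be the law of $\tau_1$ given $\tau_1>t$. This prior has a bounded parameter. The resulting law of $\tau_p$ has density $Hf_p$, where

$$
H(x)=\frac{\mathbb P[\tau_{\bar p}>t-x]}{\mathbb P[\tau_1>t]}
$$

is nondecreasing. Under any PG prior the corresponding factor is nonincreasing, by (3). Every PG prior therefore gives the initial interval $\{H<1\}$ at least its mass under $f_p$. Consequently

$$
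\inf_F\|R_p\Pi_\gamma-\mathrm{PG}(\alpha,F)\|\ge\mathbb E[(1-H(\tau_p))_+]=\tfrac12\,\mathbb E|H(\tau_p)-1|. \tag{14}
$$

As $t\to\infty$ we have $\mathbb P[\tau_s>t]\sim st^{-\alpha}/\Gamma(\beta)$, so $H\to\bar p$ pointwise. By bounded convergence, $\mathbb E[(1-H(\tau_p))_+]\to p$.

*Step 5: the lower bound in (5).* By Step 4 we may assume $\alpha\ge8/9$ and $p\le1/2$. Put $\sigma_s=\tau_s/x_*$, $a=p^{1/\alpha}$ and $\bar a=\bar p^{1/\alpha}$. Take $t=x_*(a+\bar a)$ in Step 4, and write $\tilde H(x)=H(x_*x)$. If $\sigma_p'$ is an independent copy of $\sigma_p$, then

$$
\mathbb E|\tilde H(\sigma_p)-1|\ge\mathbb E\big[(\tilde H(\sigma_p)-\tilde H(\sigma_p'))_+\big]\ge\mathbb P[\sigma_1\le1]\;\mathbb E\big[(\tilde H(\sigma_p)-\tilde H(a))_+\big].
$$

Lemma 2(ii) gives $\mathbb P[\sigma_1\le1]\ge c$. It also gives, for $s>0$,

$$
\tilde H(a+s)-\tilde H(a)\ge\mathbb P[\bar a-s<\sigma_{\bar p}\le\bar a]\ge\mathbb P[-s<\log\sigma_1\le0]\ge c\,\frac{\min\{s,\varepsilon\}}{\varepsilon}.
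$$

By scaling and Lemma 2(iii), the right-hand side of (14) is therefore at least

$$
\frac c\varepsilon\int_0^\varepsilon\mathbb P[\sigma_p>a+s]\,\mathrm ds
=\frac{ca}{\varepsilon}\int_0^{\varepsilon/a}\mathbb P[\sigma_1>1+s]\,\mathrm ds
\ge\frac{ca}8\int_\varepsilon^{\varepsilon/a}s^{-\alpha}\,\mathrm ds
=\frac c8\,\varepsilon^\beta\,\frac{p(1-p^\varepsilon)}{\beta}.
$$

Finally, $\varepsilon^\beta\ge\beta^\beta>1/2$, $\,1-p^\varepsilon\ge\frac12\min\{1,\beta\ell\}$ and $\ell\ge\frac13\log(\mathrm e/p)$. This proves the lower bound. $\square$

**Proof of Theorem 2.** (i) Let $\Pi$ be any species sampling prior, and let $\pi_p$ be the partition probability function of $R_p\Pi$. Let the $B_i$ be the independent Bernoulli$(p)$ retention variables. Summing over tuples $I=(i_1,\dots,i_k)$ of distinct indices,

$$
\pi_p(n_1,\dots,n_k)=p^k\sum_I\mathbb E\Bigg[\prod_{l=1}^kq_{i_l}^{n_l}\,\Big(1-\sum_{i\notin I}(1-B_i)q_i\Big)^{-n}\Bigg].
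$$

Expand the last factor using $(1-y)^{-n}=\sum_{m\ge0}\binom{n+m-1}{m}y^m$, and multiply out the powers. A monomial involving $j$ distinct indices outside $I$ contributes the factor $(1-p)^j$. All terms are nonnegative, so

$$
\pi_p(n_1,\dots,n_k)=p^k\sum_{j\ge0}c_j(1-p)^j,\qquad c_j=\sum_{m\ge0}\binom{n+m-1}{m}\mathbb P[E_{m,j}]. \tag{15}
$$

Here $E_{m,j}$ is the event, under $\Pi$, that $\mathbf X_n$ induces the given partition, the next $m$ observations avoid the species in $\mathbf X_n$, and $K_{n,m}=j$. The series converges for every $p\in(0,1]$, because $\pi_p\le1$. Hence $p\mapsto\pi_p(n_1,\dots,n_k)$ extends to a real analytic function on $(0,2)$.

Clearly $R_sR_p=R_{sp}$. If $R_p\Pi=R_p\Pi'$, then $\pi_s=\pi'_s$ for all $s\le p$. By analyticity this also holds at $s=1$, and Kingman's correspondence gives $\Pi=\Pi'$.

By (7), $R_p$ preserves Gibbs type. Conversely, suppose that $R_p\Pi$ is of Gibbs type with index $\alpha$. Then so is $R_s\Pi$ for every $s\le p$. Thus $\pi_s(n_1,\dots,n_k)/\prod_i(1-\alpha)_{n_i-1}$ depends only on $(n,k)$ for $s\le p$. These linear identities extend to $s=1$ by analyticity, which gives (1) for $\Pi$.

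(ii) For $h(t)=\mathrm e^{\zeta-\zeta^{1/\alpha}t}$, formula (7) gives

$$
h_p(x)=\mathbb E[h(p^{1/\alpha}x+\tau_{\bar p})]=\mathrm e^{p\zeta-(p\zeta)^{1/\alpha}x}.
$$

So $R_p$ multiplies the mixing variable of a PG prior by $p$, and PG priors have the stated parents.

Conversely, suppose that $\Pi_\gamma$ has $p_j$-parents with $p_j\to0$. By (i) these parents are of Gibbs type with index $\alpha$. By Theorem 1 there are $F_j$ with $\|\Pi_\gamma-\mathrm{PG}(\alpha,F_j)\|\to0$. Along a subsequence, $F_j$ converges weakly on the compact space $[0,\infty]$ to some $F$. For each $t>0$, the integrand in (3) is continuous on $[0,\infty]$ and vanishes at infinity. The parameters therefore converge pointwise to the function $h$ given by (3). By (2), $\gamma$ has density $hf$. Finally, $1=\int hf=F([0,\infty))$, so $\Pi_\gamma=\mathrm{PG}(\alpha,F)$.

(iii) Let $p_*$ be the infimum of the $p$ for which $\Pi_\gamma$ has a $p$-parent. By (ii), $p_*>0$. We first show that the infimum is attained, which is trivial if $p_*=1$. Otherwise take $p_j\downarrow p_*$ with $p_j<1$ and $\Pi_\gamma=R_{p_j}\Pi_{\gamma_j}$.

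Under the bridge to $t$, the variable $\tau_p$ is at most $t$ and has mean $pt$. It therefore exceeds $pt/2$ with probability at least $p/2$. Since $p_j^{-1/\alpha}\tau_{p_j}$ has law $\gamma$ when the endpoint has law $\gamma_j$,

$$
\gamma_j((0,x])\le\gamma((0,p_*^{-1/\alpha}x]),\qquad \gamma_j((x,\infty))\le\frac2{p_*}\,\gamma((p_*x/2,\infty)).
$$

So $(\gamma_j)$ is tight on $(0,\infty)$. By Scheffé's lemma, the bridge law of $p^{-1/\alpha}\tau_p$ is continuous in $(p,t)\in(0,1)\times(0,\infty)$. Any weak limit point $\gamma^*$ of $(\gamma_j)$ therefore satisfies $R_{p_*}\Pi_{\gamma^*}=\Pi_\gamma$.

The prior $\Pi_{\gamma^*}$ is maximal, by the definition of $p_*$ and the identity $R_sR_p=R_{sp}$. By injectivity it is the only $p_*$-parent. For $p>p_*$, the only $p$-parent is $R_{p_*/p}\Pi_{\gamma^*}$, which is not maximal. $\square$

**Proof of Corollary 1.** For $\theta\ge0$ the PD prior is in the PG class [16], so Theorem 2(ii) applies.

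Now suppose that a Gibbs-type prior with parameter $h$ has a $p$-parent for some $p<1$. By Theorem 2(i), the parent is some $\Pi_\gamma$. Hence $h$ agrees almost everywhere with the function $h_p$ in (7). By Fatou's lemma,

$$
\liminf_{x\downarrow0}h_p(x)\ge\int\frac{f_{\bar p}(t)}{f(t)}\,\gamma(\mathrm dt)>0.
$$

This is incompatible with $h(0+)=0$, a condition that holds for $h(t)\propto t^{-\theta}$ with $\theta<0$. $\square$
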